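# A SHORT PROOF OF THE MULTILEVEL MONTE CARLO COMPLEXITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The efficiency of multilevel Monte Carlo (MLMC) metamodeling rests on a complexity theorem. It assumes independent level estimators whose bias, variance and cost obey geometric bounds with positive rates $\alpha$, $\beta$ and $\gamma$, where $\alpha\ge\frac12\min(\beta,\gamma)$. We give a short proof of the theorem under exactly these assumptions. Each level receives a share of the budget that depends only on its distance to the nearer end of the hierarchy. Every sample size is then at least one before rounding, and a single sum controls both variance and cost. No separate estimate of the cost of rounding is needed, and the regimes $\beta>\gamma$ and $\beta<\gamma$ are treated together.

## 1 INTRODUCTION

A simulation metamodel approximates the expected output of a stochastic model over a whole region of inputs. Accuracy calls for many design points and many replications, and using both at once is expensive. The multilevel method of Heinrich (2000) runs many replications on coarse designs and few on fine ones. Giles (2008) developed the method for stochastic differential equations and proved a general bound on its cost, which Cliffe et al. (2011) extended. Rosenbaum and Staum (2013) state this bound as their Theorem 1 and apply it to metamodeling with Hölder continuous output; see also Rosenbaum and Staum (2017). That theorem is our subject.

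Giles (2008) and Cliffe et al. (2011) choose and analyze the sample sizes separately in three regimes. The most economical argument known to us instead uses one formula, the square-root rule that minimizes cost over real sample sizes (Giles 2013, Section 1.2). Kuo et al. (2017, Corollary 2) carry out this computation for a quasi-Monte Carlo analogue, with unrounded sizes in the cost estimate. However, the square-root rule can prescribe far less than one replication at a level. A complete proof along these lines must bound the cost of rounding up and show that it does not dominate, as Haji-Ali, Nobile, and Tempone (2016, Section 2) do for multi-index sampling. Haji-Ali, Nobile, von Schwerin, and Tempone (2016) point out that the assumption on $\alpha$ serves this purpose.

We give up the optimal allocation in favor of one that is easier to analyze. Dividing effort or error among levels by summable weights is an old idea, used for example by Barth, Schwab, and Zollinger (2011). Our contribution is to make the weights symmetric between the coarsest and finest levels, a choice we have not seen elsewhere. The earlier proofs are also elementary; ours removes some of their steps at the price of a constant factor in the cost.

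Section 2 describes the metamodeling problem, and Section 3 derives the rates of its multilevel estimator. Section 4 proves the theorem, compares the proof with the earlier argument and applies the result. The proof of the theorem uses nothing from Sections 2 and 3.

## 2 SETTING

Let $\Theta\subset\mathbb R^d$ be compact, and let the simulation output $Y(\theta,\omega)$ be jointly measurable. We wish to estimate $\mu(\theta)=\mathbb E[Y(\theta)]$. An estimator $\hat Z$ has mean square error $\mathrm{MSE}(\theta)=\mathbb E[(\hat Z(\theta)-\mu(\theta))^2]$, and its mean integrated square error (MISE) is the expectation of $\int_\Theta(\hat Z(\theta)-\mu(\theta))^2d\theta$.

Following Rosenbaum and Staum (2013), suppose that $Y(\theta)=f(X(\theta))$, where $f$ is Hölder continuous with exponent $\zeta\in(0,1]$, and that

$$\|X(\theta)-X(\theta')\|\le\kappa\|\theta-\theta'\|\quad\text{almost surely},\qquad \mathbb E[\kappa^2]<\infty .$$

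Suppose also that $Y(\theta)$ has a finite second moment for some $\theta$. Write $\|V\|_2=(\mathbb E[V^2])^{1/2}$. Since $\kappa^{2\zeta}\le1+\kappa^2$ and $\Theta$ is bounded, there is a constant $K$ such that, for all $\theta,\theta'\in\Theta$,

$$\|Y(\theta)-Y(\theta')\|_2\le K\|\theta-\theta'\|^\zeta,\qquad \|Y(\theta)\|_2\le K. \tag{1}$$

**Example 1** We borrow the running example of Rosenbaum and Staum (2013). Let $\Theta=[1,2]$ and $Y(\theta)=E/\theta$, where $E$ is a standard exponential random variable. The assumptions hold with $f$ the identity, $\zeta=1$ and $\kappa=E$.

## 3 MULTILEVEL METHOD

Fix an integer $k\ge2$. Level $\ell\ge0$ has $\mathscr O(k^{d\ell})$ design points $\theta_i^\ell\in\Theta$. One replication simulates them all with common random numbers and returns

$$\hat Y_\ell(\theta)=\sum_i g_i^\ell(\theta)\,Y(\theta_i^\ell),$$

where the weights $g_i^\ell$ are nonnegative, deterministic and measurable. We assume that there are constants $A,\nu>0$ such that, for every $\ell$ and $\theta$:

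- the weights sum to within $Ak^{-\nu\ell}$ of one;
- the points farther than $Ak^{-\nu\ell}$ from $\theta$ have total weight at most $Ak^{-\nu\ell}$.

For nonnegative weights, these properties follow from the window conditions of Rosenbaum and Staum (2013).

Put $\hat Y_{-1}=0$. Let $\Delta\hat Z_\ell(\theta)$ be the average of $M_\ell$ independent replications of $\hat Y_\ell(\theta)-\hat Y_{\ell-1}(\theta)$, with the same random numbers in both terms. Different levels are sampled independently. The multilevel estimator is $\hat Z=\sum_{\ell=0}^L\Delta\hat Z_\ell$, and its cost is the number of evaluations of $Y$.

To find its rates, write

$$\hat Y_\ell(\theta)-Y(\theta)=\sum_i g_i^\ell(\theta)\big(Y(\theta_i^\ell)-Y(\theta)\big)+\Big(\sum_i g_i^\ell(\theta)-1\Big)Y(\theta).$$

Applying the triangle inequality and (1) to the near points, the far points and the last term gives

$$\|\hat Y_\ell(\theta)-Y(\theta)\|_2\le(1+A)K(Ak^{-\nu\ell})^\zeta+2KAk^{-\nu\ell}+KAk^{-\nu\ell}=\mathscr O(k^{-\zeta\nu\ell}).$$

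This bounds the bias of $\hat Y_\ell$. It also gives $\|\hat Y_\ell(\theta)-\hat Y_{\ell-1}(\theta)\|_2=\mathscr O(k^{-\zeta\nu\ell})$, using (1) when $\ell=0$. Hence, uniformly in $\theta$,

$$\big|\mathbb E[\hat Y_\ell(\theta)]-\mu(\theta)\big|=\mathscr O(k^{-\zeta\nu\ell}),\qquad \mathrm{Var}[\Delta\hat Z_\ell(\theta)]=\mathscr O(k^{-2\zeta\nu\ell}/M_\ell). \tag{2}$$

## 4 COMPUTATIONAL COMPLEXITY

The following is Theorem 1 of Rosenbaum and Staum (2013), due to Giles (2008) and Cliffe et al. (2011). The number $\mu_\ell(\theta)$ stands for the mean of the level-$\ell$ approximation, and the estimators need not have the form given in Section 3.

**Theorem 1** *Let $s>1$ and $c_1,c_2,c_3,\alpha,\beta,\gamma>0$, with $\alpha\ge\frac12\min(\beta,\gamma)$. Let $\mu(\theta),\mu_0(\theta),\mu_1(\theta),\dots$ be real numbers, and put $\mu_{-1}(\theta)=0$. Suppose that, for any positive integers $M_\ell$, there are independent estimators $\Delta\hat Z_\ell(\theta)$ with costs $C_\ell$ such that, for all $\ell\ge0$,*

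1. $|\mu_\ell(\theta)-\mu(\theta)|\le c_1s^{-\alpha\ell}$,
2. $\mathbb E[\Delta\hat Z_\ell(\theta)]=\mu_\ell(\theta)-\mu_{\ell-1}(\theta)$,
3. $\mathrm{Var}[\Delta\hat Z_\ell(\theta)]\le c_2s^{-\beta\ell}/M_\ell$,
4. $C_\ell\le c_3M_\ell s^{\gamma\ell}$.

*Then for each $0<\varepsilon<e^{-1}$ one can choose $L$ and $M_0,\dots,M_L$ so that $\hat Z(\theta)=\sum_{\ell=0}^L\Delta\hat Z_\ell(\theta)$ has $\mathrm{MSE}(\theta)<\varepsilon^2$ and its cost $C=\sum_{\ell=0}^LC_\ell$ satisfies*

$$C=\begin{cases}\mathscr O(\varepsilon^{-2}),&\text{if }\beta>\gamma,\\ \mathscr O(\varepsilon^{-2}(\log\varepsilon)^2),&\text{if }\beta=\gamma,\\ \mathscr O(\varepsilon^{-2-(\gamma-\beta)/\alpha}),&\text{if }\beta<\gamma.\end{cases}$$

*The choices depend only on $\varepsilon$ and the constants in the hypotheses. The implied constants depend only on the latter.*

*Proof.* Let $\lambda=\min(\beta,\gamma)$ and $\eta=\min(\gamma,|\beta-\gamma|/2)$. Given an integer $L\ge0$, let $t_\ell=\min(\ell,L-\ell)$ and $W=\sum_{\ell=0}^Ls^{-\eta t_\ell}\ge1$. Take

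$$M_\ell=\lceil m_\ell\rceil,\qquad m_\ell=W\,s^{(2\alpha-\lambda)L+\gamma(L-\ell)-\eta t_\ell}. \tag{3}$$

The exponent is nonnegative, because $2\alpha\ge\lambda$, $\gamma\ge\eta$ and $L-\ell\ge t_\ell$. Thus $m_\ell\ge1$ and $M_\ell\le2m_\ell$, so condition 4 gives

$$C\le2c_3W^2s^{(2\alpha+\gamma-\lambda)L}. \tag{4}$$

Next,

$$\beta\ell+\gamma(L-\ell)-\lambda L=(\beta-\lambda)\ell+(\gamma-\lambda)(L-\ell)\ge|\beta-\gamma|\,t_\ell\ge2\eta t_\ell ,$$

so $M_\ell s^{\beta\ell}\ge Ws^{2\alpha L+\eta t_\ell}$. By condition 2, the mean of $\hat Z(\theta)$ is $\mu_L(\theta)$. Conditions 1 and 3 and independence therefore give

$$\mathrm{MSE}(\theta)\le c_1^2s^{-2\alpha L}+c_2s^{-2\alpha L}\sum_{\ell=0}^L\frac{s^{-\eta t_\ell}}{W}=(c_1^2+c_2)s^{-2\alpha L}.$$

Choose the least $L\ge0$ that makes the right side smaller than $\varepsilon^2$. By minimality, $s^{\alpha L}=\mathscr O(\varepsilon^{-1})$, and (4) becomes

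$$C=\mathscr O\big(W^2\varepsilon^{-2-(\gamma-\lambda)/\alpha}\big).$$

If $\beta=\gamma$, then $W=L+1=\mathscr O(|\log\varepsilon|)$. Otherwise $\eta>0$, and $W\le2/(1-s^{-\eta})$ because $t_\ell$ takes each value at most twice. □

In (3), level $\ell$ receives the fraction $s^{-\eta t_\ell}/W$ of the budget before rounding, and it contributes at most the same fraction of the permitted variance. By comparison, the square-root rule takes $m_\ell\propto s^{-(\beta+\gamma)\ell/2}$ and leads to

$$C=\mathscr O\bigg(\varepsilon^{-2}\Big(\sum_{\ell=0}^Ls^{(\gamma-\beta)\ell/2}\Big)^2+\sum_{\ell=0}^Ls^{\gamma\ell}\bigg).$$

One must then evaluate the first sum in three regimes, evaluate the second sum, and compare the two terms. The bound (4) has no second term and so requires no comparison. Its only sum is $W$, and the only case distinction is whether $\beta=\gamma$.

When $\beta\le3\gamma$, the allocation (3) follows the square-root rule, up to a constant factor, on the half of the hierarchy where that rule spends most. It mirrors those budget shares onto the other half. Some such departure is needed, since no geometric sequence $m_\ell=m_0r^\ell$ with all $m_\ell\ge1$ proves the whole theorem. To see this, take $2\alpha=\gamma<\beta$ and suppose that conditions 1, 3 and 4 hold with equality. An MSE below $\varepsilon^2$ forces $m_0\ge c_2\varepsilon^{-2}/2$ and $s^{\gamma L}\ge c_1^2\varepsilon^{-2}$. Both end terms of the geometric sequence $m_\ell s^{\gamma\ell}$, and hence all $L+1$ terms, are then at least a constant times $\varepsilon^{-2}$. The cost is at least of order $\varepsilon^{-2}|\log\varepsilon|$, which exceeds the bound in the theorem.

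We now apply the theorem to metamodeling under the assumptions of Sections 2 and 3. By (2), its conditions hold uniformly in $\theta$ with

$$\mu_\ell(\theta)=\mathbb E[\hat Y_\ell(\theta)],\qquad s=k^d,\qquad\alpha=\zeta\nu/d,\qquad\beta=2\alpha,\qquad\gamma=1.$$

One allocation therefore serves every $\theta$. By Proposition 1 in the Appendix, it achieves $\mathrm{MISE}\le\mathrm{vol}(\Theta)\,\varepsilon^2$, at cost

$$C=\begin{cases}\mathscr O(\varepsilon^{-2}),&\text{if }2\zeta\nu>d,\\ \mathscr O(\varepsilon^{-2}(\log\varepsilon)^2),&\text{if }2\zeta\nu=d,\\ \mathscr O(\varepsilon^{-2-(d-2\zeta\nu)/(\zeta\nu)}),&\text{if }2\zeta\nu<d.\end{cases}$$

Rosenbaum and Staum (2013) print $d-2\nu$ in the last exponent. Substitution in Theorem 1 gives $d-2\zeta\nu$, and the two agree when $\zeta=1$.

For Example 1, interpolate linearly between $2^\ell+1$ equally spaced points. Then $s=2$ and $d=\zeta=\nu=1$, so (3) reads

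$$M_\ell=\big\lceil W\,2^{\,2L-\ell-\min(\ell,L-\ell)/2}\big\rceil,\qquad W<7.$$

The resulting metamodel has MISE at most $\varepsilon^2$ and costs $\mathscr O(\varepsilon^{-2})$.

## Appendix

**Proposition 1** *If $\hat Z$ is jointly measurable and $\mathrm{MSE}(\theta)\le\varepsilon^2$ for all $\theta\in\Theta$, then $\mathrm{MISE}\le\mathrm{vol}(\Theta)\,\varepsilon^2$.*

*Proof.* The squared error is nonnegative, so Tonelli's theorem gives $\mathrm{MISE}=\int_\Theta\mathrm{MSE}(\theta)\,d\theta$. □
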